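\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}{\operatorname{val}}

\begin{document}
\title{The Optimal Age--Delay Tradeoff in a Multiple Access Channel with Private Queues and an Energy Harvesting Node}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor that shares a channel with bursty traffic may have to delay that traffic in order to approach its minimum Age of Information (AoI). We study this tradeoff over all distributed access policies. Any number of data nodes with Bernoulli arrivals share a memoryless multi-packet reception channel with one sensor, which is grid-connected or harvests energy into an unlimited battery. The sensor link is unreliable, and every concurrent transmission degrades it. The nodes know the statistics, hear all acknowledgments and may send dummy packets, but they cannot see each other's queues. For all strictly stabilizable rates outside a locally finite union of hyperplanes, we assign to each data node a computable signaling price. If the price is positive, the least delay compatible with an AoI within $\eps$ of the minimum is $\Theta(\eps^{-1/2})$. If it is zero, the delay is $O(\log(1/\eps))$, a bound that a centralized scheduler attains at every node. One distributed policy attains these orders at all nodes together. Under Rayleigh fading with thresholds above $0$\,dB, the square-root law holds at every node once the data load and the harvesting rate sum to more than one.
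\end{abstract}

\begin{IEEEkeywords}
Age of Information, Delay, Energy Harvesting, Distributed Access, Multi-Packet Reception, Signaling.
\end{IEEEkeywords}

\section{Introduction}
The Age of Information (AoI) measures how old the newest update at a receiver is \cite{kaul}. When a sensor shares its channel with queued data traffic, the slots that keep the AoI small are also the slots that drain the queues. Stability alone therefore imposes a minimum AoI. The design question is how much delay the data must accept for the AoI to come within $\eps$ of this minimum.

In a multiple access channel (MAC), the question has an additional difficulty. A sensor should yield when a queue is long and take the channel when it is short, but it does not see the queue. Without a control channel, a data node can reveal its backlog only through its choice of when to transmit. Such signals can cost throughput or freshness, and their cost must fit within the same $\eps$.

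\subsection{Related Works}
Chen, Pappas, Bj\"ornson and Larsson \cite{chen19} introduced the MAC with one grid-connected data node and one energy harvesting (EH) sensor, and evaluated delay and AoI under fixed access probabilities. In \cite{chen21} they optimized these probabilities under a stability constraint. They also gave a drift-plus-penalty scheduler, which performs better in simulations but collects the state of every node in every slot. These works leave open what the best distributed policy can achieve. Delay violation and AoI in a two-user MAC are studied in \cite{pappas}, and age--delay tradeoffs in queueing systems in \cite{talak}. For a single controller that observes both a queue and an age, \cite{sathya} shows that a monotone switching curve is optimal.

For centralized control of a queue, Berry and Gallager \cite{berry} proved a square-root lower bound on the delay needed to approach minimum power. Piecewise linear costs permit logarithmic delay away from their corners \cite{neely,vineeth}. The minimum AoI in our model is piecewise linear in the rates, so our centralized bound is the one that this theory suggests. The square-root law found here has a different cause, namely private information.

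The need to spend capacity on protocol information goes back to Gallager \cite{gallager}. Low-delay distributed protocols based on common information are given in \cite{ouyang,mohan}, and \cite{ouyang} maintains commonly known bounds on the queues. The work closest to our lower bound is that of Hajek, Mitzel and Yang \cite{hmy}, who used majorization of a conditional law to optimize the tracking of a mobile by costly reports. Our policy uses Blackwell's approachability rule \cite{blackwell}, a dyadic decomposition of the kind used in Kolmogorov's chaining argument, and the band rule of Miller and Orr \cite{miller}. We know of no earlier matching bounds on the age--delay tradeoff over all distributed policies.

\subsection{Contribution}
We consider the network of \cite{chen19} with any number of data nodes. We assume known statistics, acknowledgments heard by all nodes, the option of sending dummy packets, and conditions (A1) and (A2) below. We exclude rates on a locally finite union of hyperplanes. In this setting we prove the following.
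\begin{itemize}
\item Each data node has a signaling price $\kappa_i$. Every distributed policy with AoI within $\eps$ of the minimum has backlog at least $\frac13\sqrt{2\kappa_i\min\{\lambda_i,1-\lambda_i\}/\eps}-1$ at that node, where $\lambda_i$ is its arrival rate.
\item One distributed policy attains order $\eps^{-1/2}$ at all nodes with $\kappa_i>0$, and at most order $\log(1/\eps)$ at all others. A centralized policy attains the logarithmic bound everywhere. When packets sent out of turn can be decoded, the square-root upper bound also has an explicit constant.
\item With weak multi-packet reception (MPR), which includes the collision channel with erasures, all signaling prices are positive exactly when the data load and the harvesting rate sum to more than one. With one data node and Rayleigh fading, the signaling price is zero whenever the energy constraint raises the minimum AoI.
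\end{itemize}

\section{System Model}
Time is slotted. A sensor $S_0$ and grid-connected data nodes $S_1,\dots,S_M$ transmit to one destination. The case $M=1$ is the network of \cite{chen19}, where the sensor is called $S_2$. In slot $t$, a set $U(t)\subseteq\{0,\dots,M\}$ transmits and a subset $Y(t)\subseteq U(t)$ is decoded. At the end of the slot, an error-free acknowledgment (ACK) announces $Y(t)$, and nothing else, to all nodes.

Node $S_i$ has Bernoulli arrivals $A_i(t)$ of rate $\lambda_i\in(0,1)$, and
\begin{equation}
Q_i(t+1)=\big(Q_i(t)-\ind\{i\in Y(t)\}\big)^++A_i(t),\qquad Q_i(0)=0 .
\end{equation}
A node with an empty queue may send a dummy packet. Our policies use this option, which is not part of \cite{chen19}. The lower bounds hold with or without it.

The sensor harvests one energy unit per slot with probability $\delta\in(0,1]$. Its battery is unlimited and initially empty. Each transmission uses one stored unit and carries a fresh update. A grid-connected sensor has no energy constraint, and we represent it in formulas by $\delta=2$. All arrival processes are independent. The AoI starts at $\Delta(0)=1$. It satisfies $\Delta(t+1)=1$ if $0\in Y(t)$, and $\Delta(t+1)=\Delta(t)+1$ otherwise.

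Under a \emph{distributed} policy, each node acts on its own past arrivals, the past ACKs, and private or common randomness. There is no restriction on memory or computation. A \emph{centralized} policy may also use the past arrivals of all nodes. The rates and the channel statistics are known in both cases. We write
\begin{equation}
\bar\Delta=\limsup_{T\to\infty}\frac1T\sum_{t<T}\E\Delta(t),\qquad
\bar Q_i=\limsup_{T\to\infty}\frac1T\sum_{t<T}\E Q_i(t).
\end{equation}
Following Little's law, the delay of $S_i$ is $\bar Q_i/\lambda_i$, so we state results for $\bar Q_i$. A policy is \emph{stable} if every $\bar Q_i$ is finite.

\subsection{Physical Layer Model}
Given $U(t)=U$, the set $Y(t)$ has law $P_U$, independently of the past and of all arrivals. Let $p_j(U)=P_U(j\in Y)$ and $p=p_0(\{0\})$. We assume the following throughout.
\begin{itemize}
\item[(A1)] $0<p<1$, and $p_0(U)<p$ for every $U\ne\{0\}$.
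\item[(A2)] For some probability vector $(x_U)$ on sets of data nodes, $\sum_Ux_Up_i(U)>\lambda_i$ for all $i\ge1$.
\end{itemize}
Condition (A2) is strict stabilizability. Condition (A1) holds for the collision channel with erasures. It also holds for the Rayleigh model of \cite{chen19} with mean signal-to-noise ratios $\beta_j$ and decoding thresholds $\theta_j$, where
\begin{equation}\label{eq:rayleigh}
p_j(U)=\exp(-\theta_j/\beta_j)\prod_{l\in U\setminus\{j\}}\frac1{1+\theta_j\beta_l/\beta_j},\qquad j\in U .
\end{equation}

We write $V+i$ for $V\cup\{i\}$, and $\|P-P'\|=\sum_y(P(y)-P'(y))^+$ for total variation distance. The positive constants $c,C$ may change from line to line. They and the constants in asymptotic notation depend only on the channel and the rates.

\section{Minimum Average AoI of the Sensor}
We first put prices on energy and throughput. Define the vector $\xi(t)$ by
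\begin{equation}
\xi_0(t)=\ind\{0\in U(t)\}-\delta,\qquad \xi_i(t)=\lambda_i-\ind\{i\in Y(t)\}\quad(i\ge1),
\end{equation}
and let $\bar\xi(U)$ be its mean given $U(t)=U$. A \emph{plan} $\pi$ assigns a transmitting set $\pi(a)$ to each age $a$, with $\pi(a)=\{0\}$ for all large $a$. Ignoring the battery, let $\Delta^\pi$ and $d^\pi$ be the stationary means of $\Delta(t)$ and $\xi(t)$ under $\pi$. For prices $w\in\mathbb R_+^{M+1}$, consider the optimality equation
\begin{equation}\label{eq:acoe}
\rho+h(a)=\min_U\big\{a+w\cdot\bar\xi(U)+(1-p_0(U))h(a+1)\big\},\qquad a\ge1 .
\end{equation}
The \emph{gap} $g(a,U)\ge0$ is the amount by which the expression in braces exceeds the minimum.

\begin{lemma}\label{lem:acoe}
Equation \eqref{eq:acoe} has a unique solution $(\rho(w),h)$ with $h(1)=0$ and with $h$ affine and increasing for large $a$. This $h$ is strictly increasing. There is an age $\bar a$, bounded for bounded $w$, from which on $\{0\}$ is the only set with zero gap. Moreover,
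\begin{equation}\label{eq:rho}
\rho(w)=\min_\pi\{\Delta^\pi+w\cdot d^\pi\},
\end{equation}
and the minimizing plans are those with zero gap at every age.
\end{lemma}
\begin{proof}
Fix a trial value $\rho$. By (A1), $\{0\}$ is the only minimizer in \eqref{eq:acoe} when $h(a+1)$ is large. Thus the only increasing affine solution for large $a$ is
\[
h(a)=\frac{a+w\cdot\bar\xi(\{0\})-\rho}{p}+\frac{1-p}{p^2}.
\]
Extend it to smaller ages by \eqref{eq:acoe}. Downward induction shows that $h(a+1)-h(a)\ge1$, and that $h(1)$ is continuous in $\rho$ with slope at most $-1$. Hence exactly one $\rho$ gives $h(1)=0$.

The stationary mean of the gap under $\pi$ is $\Delta^\pi+w\cdot d^\pi-\rho$. Every age has positive stationary probability, since $p<1$. This proves \eqref{eq:rho} and identifies its minimizers. By \eqref{eq:rho}, $\rho$ is bounded for bounded $w$, and therefore so is $\bar a$.
\end{proof}

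Thus $\rho$ is concave, and on bounded sets it is a minimum of finitely many affine functions. Consider the plan that uses a fixed set $U$ of data nodes up to age $n$ and $\{0\}$ afterwards. It has $d^\pi\to\bar\xi(U)$ as $n\to\infty$. By (A2), some convex combination of the vectors $d^\pi$ therefore has only negative entries. It follows that $\rho(w)\le C-c|w|$, locally uniformly in the rates, and we may define
\begin{equation}
\Delta^*=\max_{w\ge0}\rho(w).
\end{equation}
Theorem~\ref{thm:main} will show that $\Delta^*$ is the infimum of the AoI over stable policies. For a grid-connected sensor, every maximizer has $w_0=0$.

We call the rates \emph{regular} if the maximizer is unique. The function $\rho(w)+w_0\delta-\sum_{i\ge1}w_i\lambda_i$ does not depend on the rates, so neither does the subdivision of the orthant into polyhedra on which $\rho$ is affine. At irregular rates, $\rho$ is constant and maximal along an edge of this subdivision. This is a nontrivial affine equation in the rates, and locally only finitely many edges can occur. Hence the irregular rates lie in a locally finite union of hyperplanes. This holds in $(\lambda,\delta)$ for an EH sensor and in $\lambda$ for a grid-connected one.

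From now on the rates are regular, and $w,h,g,\bar a$ refer to the maximizer. Let $\Pi^*$ be the finite set of zero-gap plans, which we call \emph{optimal}. Let $\mathcal K=\{z:z_j\ge0\text{ whenever }w_j=0\}$. For $z\in\mathcal K$ and small $x>0$, we have $\rho(w+xz)=\Delta^*+x\min_{\Pi^*}z\cdot d^\pi$. Uniqueness and compactness give $c_0>0$ such that
\begin{equation}\label{eq:steer}
\min_{\pi\in\Pi^*}z\cdot d^\pi\le-c_0|z|\qquad\text{for all }z\in\mathcal K .
\end{equation}
Conversely, by concavity, any $w$ that satisfies \eqref{eq:steer} is the unique maximizer. Taking $z$ to be a coordinate vector shows that each data node is served at a positive rate by some optimal plan.

We record three further facts. First, $g(a,U)$ is nondecreasing in $a\ge\bar a$, so positive gaps are bounded away from zero. Second:
\begin{itemize}
\item[(R)] From any age, if only zero-gap sets are used, a prescribed age $a\le\bar a$ occurs in the next $2\bar a$ slots with probability at least $p(1-p)^{\bar a}$.
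\end{itemize}
Indeed, an update is delivered within $\bar a$ slots with probability at least $p$, and each later slot delivers none with probability at least $1-p$. Third, put $g(t)=g(\Delta(t),U(t))$. The conditional mean of $h(\Delta(t+1))$ is $(1-p_0(U(t)))h(\Delta(t)+1)$, so telescoping gives, under every policy,
\begin{equation}\label{eq:identity}
\sum_{t<T}\E\Delta(t)=T\Delta^*+\sum_{t<T}\E\big[g(t)-w\cdot\xi(t)\big]+h(\Delta(0))-\E h(\Delta(T)).
\end{equation}

\section{Performance Analysis of the Data Nodes}
Define the \emph{signaling price} of $S_i$ by
\begin{equation}\label{eq:kappa}
\kappa_i=\min\left\{w_i,\ \min_{a,V}\frac{g(a,V)+g(a,V+i)}{\|P_V-P_{V+i}\|}\right\},
\end{equation}
where $V$ ranges over the sets with $i\notin V$ and $P_V\ne P_{V+i}$. When $w_i>0$, this price is zero exactly when, at some age, $S_i$ can switch on its own between two zero-gap sets with different ACK statistics. Define also the cost per decoded out-of-turn packet,
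\begin{equation}\label{eq:K}
K_i=\min\left\{\frac{g(a,V+i)}{p_i(V+i)}:\ i\notin V,\ g(a,V)=0,\ p_i(V+i)>0\right\}.
\end{equation}
Both minima may be restricted to $a\le\bar a$. We have $K_i\ge\kappa_i$, and $K_i$ is finite under \eqref{eq:rayleigh}. A policy is \emph{$\eps$-optimal} if it is stable and $\bar\Delta\le\Delta^*+\eps$.

\begin{theorem}\label{thm:main}
Assume (A1), (A2) and regular rates. The following hold for all sufficiently small $\eps>0$.
\begin{enumerate}
\item[(a)] Every stable policy has $\bar\Delta\ge\Delta^*$. Every $\eps$-optimal distributed policy satisfies, for each $i\ge1$,
\begin{equation}\label{eq:lower}
\bar Q_i\ge\frac13\sqrt{\frac{2\kappa_i\min\{\lambda_i,1-\lambda_i\}}{\eps}}-1 .
\end{equation}
\item[(b)] If $w_i>0$ and every optimal plan serves $S_i$ at a positive rate, then every $\eps$-optimal policy, even a centralized one, has $\bar Q_i=\Omega(\log(1/\eps))$.
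\item[(c)] There is an $\eps$-optimal distributed policy such that, for all $i\ge1$,
\begin{equation}
\bar Q_i=\begin{cases}O(1),&w_i=0,\\ O(\log(1/\eps)),&w_i>0,\ \kappa_i=0,\\ O(\eps^{-1/2}),&\kappa_i>0.\end{cases}
\end{equation}
There is an $\eps$-optimal centralized policy with $\bar Q_i=O(\log(1/\eps))$ for all $i\ge1$.
\item[(d)] Suppose that $K_i<\infty$ at every node with $\kappa_i>0$, and give these nodes fixed shares $\alpha_i>0$ that sum to one. The distributed policy in (c) can be chosen so that, at these nodes,
\begin{equation}\label{eq:upper}
\bar Q_i\le\frac{1+o(1)}3\sqrt{\frac{8K_i\lambda_i(1-\lambda_i)}{\alpha_i\eps}} .
\end{equation}
\end{enumerate}
\end{theorem}

The exponent has a simple explanation. When signals are costly, a node can afford about one in $1/\eps$ slots, and in that time its arrivals fluctuate by about $\eps^{-1/2}$. The lower bound must also cover information carried by timing, by silence and by noisy signals. The upper bound must keep the queue away from zero with this small number of unreliable signals. We prove (a) and (b) here, and (c) and (d) in Section~\ref{sec:policy}.

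\subsection{The budget of a policy}
Consider a stable policy with finite AoI. Let $W_i(T)$ count the dummy packets of $S_i$ decoded before slot $T$. Then $-\sum_{t<T}\E\xi_i(t)=\E W_i(T)-\E Q_i(T)$. Energy causality gives $\sum_{t<T}\E\xi_0(t)\le0$. Since the time averages are finite, $\E[\Delta(T)+\sum_iQ_i(T)]$ is bounded along some sequence $T\to\infty$. Along this sequence, \eqref{eq:identity} yields
\begin{equation}\label{eq:budget}
\sum_{t<T}\E g(t)+\sum_{i\ge1}w_i\E W_i(T)\le(\bar\Delta-\Delta^*)T+o(T).
\end{equation}
In particular, $\bar\Delta\ge\Delta^*$.

\subsection{When the queue is private}
We prove \eqref{eq:lower} by following how concentrated the queue length looks to the other nodes. For a finite measure $f$ on $\mathbb Z$, let $m_k(f)$ be the largest mass of a set of $k$ points. This is concave in $k$. For an integer $N\ge2$, put
\[
\Psi(f)=\frac1{\gamma_N}\sum_{k=1}^{N-1}k(N-k)m_k(f),\qquad \gamma_N=\frac{N^3-N}6 .
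\]
The functional $\Psi$ is monotone, subadditive, positively homogeneous and invariant under shifts. Also $0\le\Psi(f)\le f(\mathbb Z)$.

Fix $i$ and an $\eps$-optimal distributed policy. Let $\mathcal G_t$ be generated by the ACKs before slot $t$, the common randomness, and all arrivals and private randomness of the other nodes. Let $f_t$ be the conditional law of $Q_i(t)$ given $\mathcal G_t$. The age $a$ and the set $V=U(t)\setminus\{i\}$ are $\mathcal G_t$-measurable. We pass from $f_t$ to $f_{t+1}$ in three steps.

\emph{Observation.} Write $f_t=f^0+f^1$, according to whether $S_i$ is silent or transmits, and let $x=f^1(\mathbb Z)$. The unnormalized law after observing $Y(t)=y$ is
\[
\tilde f^y=P_V(y)f^0+P_{V+i}(y)f^1\le P_V(y)f_t+\big(P_{V+i}(y)-P_V(y)\big)^+f^1 .
\]
The same bound holds with the two actions exchanged. The expected value of $\Psi$ after the observation is therefore
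\[
\sum_y\Psi(\tilde f^y)\le\Psi(f_t)+\|P_V-P_{V+i}\|\min\{x,1-x\}.
\]
By \eqref{eq:kappa}, $\kappa_i$ times the last term is at most $(1-x)g(a,V)+xg(a,V+i)=\E[g(t)\mid\mathcal G_t]$.

\emph{Departure.} If $i\in y$, the part of $\tilde f^y$ on the positive integers is shifted and the atom at zero stays. So $\Psi$ increases by at most $\tilde f^y(0)$. Summed over $y\ni i$, this is the conditional probability that a dummy packet of $S_i$ is decoded.

\emph{Arrival.} Let $f$ be the normalized law after the departure. The arrival is independent of everything so far, so $f_{t+1}(S)=(1-\lambda_i)f(S)+\lambda_if(S-1)$. If $|S|=k\ge1$, the union and intersection of $S$ and $S-1$ have sizes $k+j$ and $k-j$ for some $j\ge1$. Concavity gives $f(S)+f(S-1)\le m_{k+1}+m_{k-1}$, where $m_k=m_k(f)$. With $\hat\lambda=\min\{\lambda_i,1-\lambda_i\}$, it follows that
\[
m_k(f_{t+1})\le m_k+\hat\lambda(m_{k+1}-2m_k+m_{k-1}).
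\]
Sum by parts, and use $m_N\le1$ and $m_k\ge1-f([k,\infty))$. This gives
\[
\Psi(f_{t+1})-\Psi(f)\le\frac{\hat\lambda}{\gamma_N}\Big((N-1)m_N-2\sum_{k=1}^{N-1}m_k\Big)
\le-\frac{\hat\lambda}{\gamma_N}\Big(N-1-2\sum_qqf(q)\Big).
\]

Since $\kappa_i\le w_i$, the three steps combine to give
\[
\kappa_i\E[\Psi(f_{t+1})-\Psi(f_t)]\le\E g(t)+w_i\E[W_i(t+1)-W_i(t)]-\frac{\kappa_i\hat\lambda}{\gamma_N}\big(N-1-2\E Q_i(t)\big).
\]
Summing over $t$ and using \eqref{eq:budget}, we obtain $\eps\ge\kappa_i\hat\lambda(N-1-2\bar Q_i)/\gamma_N$. Choose $N=\lceil3\bar Q_i\rceil+2$. Then $N-1-2\bar Q_i\ge N/3$ and $N\le3(\bar Q_i+1)$, so
\[
\eps\ge\frac{2\kappa_i\hat\lambda}{N^2}\ge\frac{2\kappa_i\hat\lambda}{9(\bar Q_i+1)^2}.
\]
This proves (a).

\subsection{When the queue may be observed}
Under the hypothesis of (b), there is an age below $\bar a$ at which every zero-gap set has $p_i(U)>0$. Otherwise we could assemble, age by age, an optimal plan that never serves $S_i$. Call a slot \emph{wasteful} if its gap is positive or a dummy packet of $S_i$ is decoded. By (R), from any history, the following has probability at least $c$: the next $2\bar a$ slots bring no arrival to $S_i$, and they contain a wasteful slot or a decoded packet of $S_i$.

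Let $N=\lceil2\bar Q_i\rceil+2$. By Markov's inequality, $Q_i(t)<N$ in at least half of the slots on average. After any such slot, a wasteful slot occurs within $2\bar aN$ slots with probability at least $c^N$. Wasteful slots thus have frequency at least $c^N/(4\bar aN)$. By \eqref{eq:budget}, this is at most $C\eps$, which proves (b).

\section{A Distributed Policy}\label{sec:policy}
We first suppose that the sensor never lacks energy, and call this the \emph{ideal system}. Its initial age and backlogs may be any bounded values. Section~\ref{sec:eh} restores the battery. We use the following form of Hajek's drift bound \cite{hajek}.

\begin{lemma}\label{lem:drift}
Let $Z_n\ge0$ be adapted to $(\mathcal F_n)$, with $Z_0=0$ and $Z_{n+1}\le Z_n+J_n$. Suppose that $\E[\exp(c|J_n|)\mid\mathcal F_n]\le C$, and that $\E[J_n\mid\mathcal F_n]\le-c$ when $Z_n\ge C$. Then $\sup_n\E\exp(c'Z_n)\le C'$, where $c',C'>0$ depend only on $c,C$.
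\end{lemma}
\begin{proof}
For small $c'$, Taylor's formula gives $\E[\exp(c'J_n)\mid\mathcal F_n]\le1-cc'/2$ when $Z_n\ge C$. Hence $\E\exp(c'Z_{n+1})\le(1-cc'/2)\E\exp(c'Z_n)+C\exp(c'C)$.
\end{proof}

\subsection{Serving according to a public estimate}
Divide time into frames of $L$ slots, where the constant $L\ge(4M+1)\bar a$ is fixed below. A frame begins with two \emph{windows} of $2\bar a$ slots for each data node.

Each node with $w_i>0$ will be given an age $a_i\le\bar a$ and a set $V_i\not\ni i$, such that $V_i$ or $V_i+i$ has zero gap at age $a_i$. During its windows, all nodes follow a fixed optimal plan that uses this zero-gap set at age $a_i$. The first slot of a window with age $a_i$ is its \emph{signaling slot}. There $S_i$ may depart from the plan. By (R), a window has a signaling slot with conditional probability at least $c$. Windows that are not used for signaling simply follow a fixed optimal plan.

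Let $X_i(n)=\sum_{t<nL}(A_i(t)-\lambda_i)$. The signaling rules below produce an estimate $G_i(n)$ of $X_i(n)$, with $G_i(0)=0$, which all nodes can compute from the ACKs before frame $n$. We smooth this estimate. Let $R_i(0)=0$, and let $R_i(n)$ be the point of $[R_i(n-1)-1,R_i(n-1)+1]$ closest to $G_i(n)$. By induction,
\begin{equation}\label{eq:follow}
\min_{l\le n}\{G_i(l)+(n-l)\}\le R_i(n)\le\max_{l\le n}\{G_i(l)-(n-l)\}.
\end{equation}
Put $\zeta=\eps^2$ and define the offsets
\[
v_0(n)=\zeta,\qquad
v_i(n)=\begin{cases}R_i(n+1)-R_i(n)+\zeta,&w_i>0,\\1,&w_i=0.\end{cases}
\]

All nodes maintain a vector $H(n)\in\mathcal K$, with $H(0)=0$. They obtain $H(n+1)$ by adding
\[
J(n)=v(n)+\sum_{nL\le t<(n+1)L}\xi(t)
\]
to $H(n)$, and then replacing negative entries by zero in the coordinates with $w_j=0$. This vector is public, because the sensor always follows a public plan. After the windows of frame $n$, the nodes use the plan $\pi\in\Pi^*$ that minimizes $H(n)\cdot d^\pi$, with a fixed rule for ties.

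Under an optimal plan, merging the ages $a\ge\bar a$ gives a finite irreducible chain, whose Poisson equation has a bounded solution. The total length of the windows does not depend on $L$, and $|v_j(n)|\le2$. So the conditional mean of $J(n)$ is within $C_1$ of $Ld^\pi$, where $C_1$ is independent of $L$ and of the signaling rules. Fix $L$ with $c_0L\ge C_1+1$. By \eqref{eq:steer}, the conditional mean of $H(n)\cdot J(n)$ is at most $-|H(n)|$. Moreover, $J(n)$ is bounded, and for $H(n)\neq0$,
\[
|H(n+1)|\le|H(n)+J(n)|\le|H(n)|+\frac{2H(n)\cdot J(n)+|J(n)|^2}{2|H(n)|}.
\]
Lemma~\ref{lem:drift} now gives
\begin{equation}\label{eq:H}
\sup_n\E\exp(c|H(n)|)\le C .
\end{equation}

By Lindley's formula, the backlog during frame $n$ is at most $2L+1$ plus the largest net input over frames $l,\dots,n-1$, for $0\le l\le n$. Here net input means arrivals minus decoded packets, and the initial backlog is added when $l=0$. If $w_i=0$, the net input is at most $X_i(n)-X_i(l)-(n-l)+H_i(n)$. The maximum of a bounded-step random walk with negative drift has finite mean, so $\bar Q_i=O(1)$.

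The next lemma handles the other nodes. We write $\langle Z\rangle=\limsup_n\frac1n\sum_{l<n}\E Z(l)$, and we omit the node index when it is clear.

\begin{lemma}\label{lem:track}
Let $w_i>0$. Suppose that for some $x_0\ge0$ and $s\ge1$,
\begin{equation}\label{eq:margin}
\Prob\big(G(n)-X(n)>x_0+x\big)\le C\exp(-cx/s)\qquad\text{for all }n\text{ and all }x\ge0 .
\end{equation}
Then $\bar Q_i\le x_0+\langle X-R\rangle+Cs\log(2s/\zeta)$. If every data node with $w_i>0$ satisfies such a bound, then
\begin{equation}\label{eq:age}
\bar\Delta\le\Delta^*+\langle g\rangle+C\zeta .
\end{equation}
\end{lemma}
\begin{proof}
For $j\ge1$, Hoeffding's inequality gives
\[
\Prob\big(X(n-j)-X(n)>(x+j)/2\big)\le\exp\big(-(x+j)/(2L)\big).
\]
Together with \eqref{eq:margin}, a union bound in \eqref{eq:follow} yields
\begin{equation}\label{eq:Rtail}
\Prob\big(R(n)-X(n)>x_0+x\big)\le Cs\exp(-cx/s).
\end{equation}
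Put $Z=X-R+H_i$. The net input over frames $l,\dots,n-1$ equals $Z(n)-Z(l)-\zeta(n-l)$. By \eqref{eq:H}, \eqref{eq:Rtail} and another union bound,
\[
\Prob\Big(\max_{l\le n}\{-Z(l)-\zeta(n-l)\}>x_0+x\Big)\le\frac{Cs^2}{\zeta}\exp(-cx/s).
\]
The positive part of this maximum thus has mean at most $x_0+Cs\log(2s/\zeta)$. For large $n$, the term $-\zeta n$ absorbs the initial backlog. This proves the first claim.

For a data node with $w_i>0$, we have $-\sum_{t<nL}\xi_i(t)=\zeta n+R_i(n)-H_i(n)$. The mean of $R_i(n)$ is bounded above in $n$, by \eqref{eq:Rtail}. If $w_0>0$, the same identity holds for the sensor, without the term $R$. Substitution in \eqref{eq:identity} gives \eqref{eq:age}.
\end{proof}

The implication from \eqref{eq:margin} to \eqref{eq:Rtail} also holds for $X-G$ and $X-R$, by the lower bound in \eqref{eq:follow}. We call this the \emph{mirrored bound}. Gaps are positive only in signaling slots, so $\langle g\rangle$ is at most the sum of the signaling costs of the individual nodes. In every rule below, the signals of frame $n$ depend only on arrivals before that frame.

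\subsection{When signaling is free}
Let $w_i>0$ and $\kappa_i=0$. Choose $(a_i,V_i)$ so that both gaps in \eqref{eq:kappa} vanish. Since the two laws differ, some function $\chi$ of the decoded set has mean $1$ under $P_{V_i+i}$ and mean $-1$ under $P_{V_i}$. In the signaling slot of its first window, $S_i$ transmits if and only if $X(n)>G(n)$. All nodes then add $\chi(Y)$ to $G$. If there is no signaling slot, $G$ is unchanged.

The error $X-G$ has bounded increments, and it drifts towards zero by at least $c$ per frame. By Lemma~\ref{lem:drift}, $|X-G|$ has uniformly exponential tails. Hence \eqref{eq:margin} holds with $x_0=0$ and $s=1$, and the mirrored bound gives $\langle X-R\rangle\le C$. We obtain $\bar Q_i=O(\log(1/\eps))$ at zero cost. A centralized policy obtains the same bound at every node with $w_i>0$ by taking $G=X$.

\subsection{When signaling is costly}\label{sec:costly}
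Let $\kappa_i>0$. Some optimal plan serves $S_i$, so we can choose $(a_i,V_i)$ with $g(a_i,V_i+i)=0$ and $p_i(V_i+i)>0$. In each frame, $S_i$ can then answer one public question, by transmitting for ``yes'' and keeping silent for ``no''. A ``yes'' costs nothing and produces an ACK with conditional probability at least $c$. A ``no'' costs at most $C$ and never produces one. We arrange the questions so that almost every answer is ``yes''.

\emph{The rule.} For a large integer $k$, let $b=4^k$ and $m=8^k$, so that $2^km=b^2$. Checkpoint $j$ is the start of frame $jm$. Its \emph{level} is the largest $u\le k$ such that $2^u$ divides $j$. For $j\ge1$, define its \emph{parent}, increment and step by
\[
j'=j-2^u,\qquad I_j=X(jm)-X(j'm),\qquad \eta_u=b\,2^{(u-k)/4}.
\]
We construct public bounds $F_j\le X(jm)$, starting from $F_0=0$. Let $B$ be an integer constant, fixed below. In the $y$-th frame from checkpoint $j$, for $y=1,\dots,m$, the question is whether
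\begin{equation}\label{eq:question}
X(jm)\ge F_{j'}+Bb\,\ind\{u=k\}-y\eta_u .
\end{equation}
Questioning stops at the first acknowledged answer, or after $m$ questions. We let $F_j$ be the last threshold used.

Suppose inductively that $F_{j'}\le X(j'm)$. The number of questions with answer ``no'' is then at most
\begin{equation}\label{eq:no}
\lfloor|I_j|/\eta_u\rfloor+B\,\ind\{u=k\}.
\end{equation}
This is at most $Lb+B$, which is less than $m$ for large $k$. So the last answer is always ``yes'', and $F_j\le X(jm)$. Finally, set $G(n)=F_{j(n)}$, where $j(n)=(\lfloor n/m\rfloor-1)^+$.

\emph{Cost.} The increment $I_j$ is a sum of $L2^um$ independent centered Bernoulli variables. Hence
\[
\E\lfloor|I_j|/\eta_u\rfloor\le\frac{\E I_j^8}{\eta_u^8}\le\frac{C(2^um)^4}{\eta_u^8}=C4^{u-k}.
\]
A block of $b^2$ frames has at most $2^{k-u}$ checkpoints of level $u$. Summing \eqref{eq:no} over the levels gives a bounded expected number of ``no'' answers per block. The cost per slot is therefore $O(b^{-2})$.

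\emph{Accuracy.} Let $\omega_j=X(jm)-F_j\ge0$, and let $N_j$ count the questions asked at checkpoint $j$ whose answer is ``yes''. Given the past, $N_j$ has a geometric tail. From \eqref{eq:question},
\begin{equation}\label{eq:slack}
\omega_j\le\big(\omega_{j'}+I_j-Bb\,\ind\{u=k\}\big)^++\eta_uN_j .
\end{equation}
Until $F_{j'}$ is fixed, no action depends on the arrivals of $S_i$ after checkpoint $j'$. Thus $I_j$ is independent of $\omega_0,\dots,\omega_{j'}$. At level $k$, the variable $I_j/b$ is uniformly sub-Gaussian, and
\[
\omega_j/b\le\omega_{j'}/b+|I_j|/b+N_j-B\,\ind\{\omega_{j'}\ge Bb\}.
\]
For a large constant $B$, Lemma~\ref{lem:drift} applies along these checkpoints. It gives $\|\omega_j\|_8\le Cb$, where $\|\cdot\|_8$ is the $L^8$ norm. At a level $u<k$, \eqref{eq:slack} gives $\|\omega_j\|_8\le\|\omega_{j'}\|_8+C\eta_u$, and the parent has a higher level. Since $\sum_u\eta_u\le Cb$, we conclude that $\|\omega_j\|_8\le Cb$ for every $j$.

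\emph{Backlog.} Let $j=j(n)$. We have $G(n)-X(n)\le X(jm)-X(n)$, which is a sum over at most $2m=2b^{3/2}$ frames. Hoeffding's inequality gives \eqref{eq:margin} with $x_0=b$ and $s=\sqrt b$.

Next, put $Z_y=X(n)-F_{j-y}$ for $0\le y\le j$. Then $\|Z_y\|_8\le Cb\sqrt{y+1}$. By \eqref{eq:follow}, $X(n)-R(n)\le\max_y\{Z_y-(y-1)^+m\}$. Using $(Z-x)^+\le Z^8/x^7$ for $x>0$, we obtain
\[
\E[X(n)-R(n)]\le Cb+C\sum_{y\ge2}\frac{b^8y^4}{(ym)^7}\le Cb .
\]
Lemma~\ref{lem:track} gives $\bar Q_i\le Cb+C\sqrt b\log(b/\zeta)$. Choose $b$ of order $\eps^{-1/2}$, large enough that the cost is at most $\eps/(2M)$. Then $\bar Q_i=O(\eps^{-1/2})$.

\subsection{When an out-of-turn packet can be decoded}
For (d), we replace the rule of Section~\ref{sec:costly}. Let $(a_i,V_i)$ attain \eqref{eq:K}, let $b$ be large, and put $\sigma^2=\lambda_i(1-\lambda_i)$ and $e=X-G$. Node $S_i$ transmits in the signaling slot of its first window if $e(n)<-b$, and in that of its second window if $e(n)>2b$. An ACK for this packet lowers $G$ by $b$ in the first case and raises it by $2b$ in the second. We call such a change a \emph{jump}.

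Let $y(n)$ be the distance from $e(n)$ to $[-b,2b]$. Arrivals increase it by at most $L$ per frame. When $y(n)>0$, a jump occurs with conditional probability at least $c$ and reduces it by at least $\min\{y(n),b\}$. By Lemma~\ref{lem:drift}, $y(n)$ has exponential tails, uniformly in $n$ and in large $b$. So \eqref{eq:margin} holds with $x_0=b$ and $s=1$.

Let $\nu_-$ and $\nu_+$ be the mean frequencies of the two kinds of jump over the first $n$ frames. Since $\E e(n)$ is bounded in $n$, we have $\nu_-=2\nu_++o(1)$ as $n\to\infty$. The jumps reduce $e^2$ by at least $b^2$ and $4b^2$, respectively, while arrivals add $L\sigma^2$ per frame in mean. Hence $b^2\nu_-+4b^2\nu_+\le L\sigma^2$, and
\begin{equation}\label{eq:jumps}
\nu_-+\nu_+\le\frac{L\sigma^2}{2b^2}+o(1).
\end{equation}
The expected total gap is $K_i$ times the expected number of jumps. The cost per slot is thus at most $K_i\sigma^2/(2b^2)$.

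To find the mean error, use $\varphi(x)=x(x+b)(x-2b)$. From the value $x$, the arrivals of one frame change $\varphi$ by $L\sigma^2(3x-b)+O(1)$ in mean. A jump changes it by $O(b^2y+y^3)$. The tail bound gives $\E[y;\text{jump}]\le C(\log b)\Prob(\text{jump})+b^{-2}$. By \eqref{eq:jumps}, jumps therefore contribute $O(\log b)$ per frame on average. Since $\E\varphi(e(n))$ is bounded in $n$, it follows that $\langle e\rangle=b/3+O(\log b)$.

Whenever $R(n)\ne G(n)$, the process $R$ has just moved a full unit towards $G$. The number of such frames is thus at most the total variation of $G$. By \eqref{eq:jumps}, their frequency is $O(1/b)$. By \eqref{eq:Rtail} and the mirrored bound, $\E(G-R)^2=O(b^2)$. The Cauchy--Schwarz inequality gives $\langle G-R\rangle\le C\sqrt b$, and Lemma~\ref{lem:track} yields
\[
\bar Q_i\le\tfrac43b+C\sqrt b+C\log(1/\eps).
\]
Choosing $b$ so that $K_i\sigma^2/(2b^2)=\alpha_i(\eps-\eps^{3/2})$ gives \eqref{eq:upper}.

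With either rule, \eqref{eq:age} shows that the ideal system has $\bar\Delta\le\Delta^*+\eps-\eps^2$ for small $\eps$. This proves (c) and (d) for a grid-connected sensor.

\subsection{When the sensor relies on EH}\label{sec:eh}
All nodes first keep silent for $T_0$ slots. They then reset the clock and run the ideal policy. An \emph{alarm} occurs at the first time $\tau$ with $\Delta(\tau)>2T_0+\tau/2$, which is a public event. If the sensor is ever scheduled with an empty battery, it keeps silent until the alarm. An energy outage at time $t$ thus forces $\tau\le2t+4T_0+2$. On $\{\tau=\infty\}$, the real and ideal systems coincide.

After an alarm, the nodes use a fixed periodic schedule forever. It serves each $S_i$ at a rate above $\lambda_i$, and it reserves one slot per period for the sensor alone. Such a schedule exists by (A2). The sensor transmits in its slot if it has energy, so each period delivers an update with conditional probability at least $\delta p$. If the age and the backlogs start below $x$, then by Lindley's formula their expected sum over $T$ slots is at most $C(x^2+T)$.

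In the ideal system, the sensor transmits at most $\delta Ln-\zeta n+|H(n)|$ times in the first $n$ frames. The energy harvested by then is binomial with mean $\delta(T_0+Ln)$. By \eqref{eq:H} and Hoeffding's inequality, a first outage in frame $n$ has probability at most $C_\eps\exp(-c_\eps(T_0+n))$, with constants independent of $T_0$.

Each ideal frame delivers an update with conditional probability at least $p$. An alarm at time $t$ in the ideal system requires $t\ge2T_0-2$ and no delivery in the last $\lfloor t/2\rfloor$ slots. Its probability is therefore at most $C\exp(-c(T_0+t))$.

It follows that $\E[\tau^2;\tau<\infty]$ is finite, and that $\Prob(\tau<\infty)\to0$ as $T_0\to\infty$. Up to the alarm, the age and the backlogs are at most $T_0+\tau+1$. Each long-run average thus exceeds its ideal value by at most $C\Prob(\tau<\infty)$. We choose $T_0$ to make this at most $\eps^2$. The proof of Theorem~\ref{thm:main} is complete.

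\section{Effect of MPR and of the Power Supply}
We now express the signaling prices in terms of the system parameters. The zero-gap sets at age $a$ are those that maximize
\begin{equation}\label{eq:val}
\val(U)=\sum_{i\ge1}w_ip_i(U)+h(a+1)p_0(U)-w_0\ind\{0\in U\}.
\end{equation}

\subsection{When MPR is weak}
Say that MPR is \emph{weak} if every $p_j(\{j\})$ is positive and $\sum_{j\in U}p_j(U)/p_j(\{j\})<1$ whenever $|U|\ge2$. The collision channel has this property. So does \eqref{eq:rayleigh} when all $\theta_j>1$. In that case the ratios are the probabilities that the noise-free signal-to-interference ratios exceed their thresholds. These events are disjoint, and none occurs when the received powers are nearly equal.

\begin{corollary}\label{cor:weak}
Assume (A1), (A2), regular rates and weak MPR, and let $\ell=\sum_{i\ge1}\lambda_i/p_i(\{i\})$ be the data load. If $\ell+\delta>1$, the least backlog of every data node over $\eps$-optimal distributed policies is $\Theta(\eps^{-1/2})$. Otherwise it is $O(1)$. A grid-connected sensor always falls under the first case.
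\end{corollary}
\begin{proof}
With $x_j=p_j(U)/p_j(\{j\})$, we have $\val(U)\le\sum_jx_j\val(\{j\})$. Let $z_0=-1$ and $z_i=1/p_i(\{i\})$, so that
\[
z\cdot\bar\xi(U)=\ell+\delta-\ind\{0\in U\}-\sum_{i\ge1}x_i .
\]

Suppose that some data price $w_i$ is positive. The maximum of $\val$ is then positive, so only singletons attain it. Each data node is served by some optimal plan, so all data prices are positive. The sets $V$ and $V+i$ cannot both be singletons, so every $\kappa_i$ is positive. Also $-z\in\mathcal K$, and \eqref{eq:steer} gives $\ell+\delta>1$.

Suppose instead that all data prices vanish. By (A1), a zero-gap set either is $\{0\}$ or excludes the sensor. Moreover $w_0>0$, since otherwise no optimal plan would serve data. Thus $z\in\mathcal K$, and $z\cdot d^\pi\ge\ell+\delta-1$ on $\Pi^*$. Now \eqref{eq:steer} gives $\ell+\delta<1$. Theorem~\ref{thm:main} completes the proof.
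\end{proof}

\subsection{When there is one data node}
Let $M=1$ and assume Rayleigh fading. Write $r=p_1(\{1\})$, $r'=p_1(\{0,1\})$, $p'=p_0(\{0,1\})$ and $\mu=r'/r+p'/p$. By \eqref{eq:rayleigh}, $\mu\le1$ if and only if $\theta_0\theta_1\ge1$, and the equalities hold together.

\begin{corollary}\label{cor:eh}
Let $M=1$, with Rayleigh fading, (A2) and regular rates. If $\Delta^*$ is larger than it would be for a grid-connected sensor, then $\kappa_1=0$. A distributed policy then attains backlog $O(\log(1/\eps))$.
\end{corollary}
\begin{proof}
The hypothesis gives $w_0>0$. We may assume $w_1>0$, so that $\mathcal K=\mathbb R^2$ and the empty set has positive gap. By \eqref{eq:steer}, there are at least three optimal plans.

As functions of $h(a+1)$, the values of $\{1\}$, $\{0,1\}$ and $\{0\}$ are lines with slopes $0<p'<p$. The first line takes part in only one breakpoint of their upper envelope. At most one age meets that breakpoint, because $h$ is strictly increasing. If $\{0\}$ and $\{0,1\}$ never had zero gap together, there would thus be at most two optimal plans. Hence $\kappa_1=0$.
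\end{proof}

For $\mu\le1$ there are closed forms. Suppose that $\lambda_1/r+\delta>1$ and that $k-1<\lambda_1/(p(r-\lambda_1))<k$ for an integer $k\ge1$. Set
\[
\Lambda=k+pk(k-1)/2,\qquad w=(0,\Lambda/r),\qquad h(a+1)-h(a)=(k-a)^++1/p .
\]
Then $ph(k+1)=\Lambda$. So $\{1\}$ maximizes \eqref{eq:val} for $a\le k$, and $\{0\}$ does so for $a\ge k$. Substitution verifies \eqref{eq:acoe}. The two threshold plans serve data at the rates $rjp/(1+jp)$, $j\in\{k-1,k\}$, which lie on either side of $\lambda_1$. Both satisfy $d_0^\pi=d_1^\pi/r-(\lambda_1/r+\delta-1)$. Hence \eqref{eq:steer} holds and the rates are regular.

The sum $g(a,\{0\})+g(a,\{0,1\})$ is smallest at $a=k$, where it equals $\Lambda(1-\mu)$. The two packets are never decoded together, so $\|P_{\{0\}}-P_{\{0,1\}}\|=\max\{r',p-p'\}$. The ratio in \eqref{eq:kappa} for $V=\emptyset$ is at least $w_1$. Therefore
\begin{equation}\label{eq:closed}
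\Delta^*=k+\frac1p-\Lambda\Big(1-\frac{\lambda_1}r\Big),\qquad
\kappa_1=\Lambda\min\Big\{\frac1r,\frac{1-\mu}{\max\{r',p-p'\}}\Big\},\qquad
K_1=\frac{\Lambda(1-\mu)}{r'} .
\end{equation}

\section{Numerical Evaluation}
The values in this section are rounded evaluations of the formulas above, with $M=1$.

\subsection{Thresholds of at least 0\,dB}
Take $\beta_1=11$\,dB, $\beta_0=13$\,dB, $\theta_0=\theta_1=5$\,dB, $\lambda_1=0.6$ and $\delta=0.3$, as in \cite{chen19}. Then \eqref{eq:closed} applies with $k=4$, and gives $\Delta^*\approx3.086$, $\kappa_1\approx8.02$ and $K_1\approx35.2$. The least backlog over $\eps$-optimal distributed policies satisfies
\[
0.84\,\eps^{-1/2}-1\le\bar Q_1\le(2.75+o(1))\,\eps^{-1/2}.
\]
With thresholds of $0$\,dB and a grid-connected sensor, we have $\mu=1$, $k=2$ and $\kappa_1=0$. Every optimal plan serves data at age one, so the backlog is $\Theta(\log(1/\eps))$.

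The weak MPR example of \cite{chen21} has $(r,r',p,p')=(0.924,0.515,0.882,0.3)$. At $\lambda_1=0.5$ and $\delta=0.6$, the leading constants in \eqref{eq:lower} and \eqref{eq:upper} differ by a factor of about $1.5$.

\subsection{Strong MPR}
The strong MPR example of \cite{chen21} has $(r,r',p,p')=(0.95,0.63,0.924,0.41)$. Solving \eqref{eq:acoe} and checking \eqref{eq:steer} gives the following cases.
\begin{center}
\begin{tabular}{lllll}
\hline
Sensor & $\lambda_1$ & $(w_0,w_1)$ & Tied zero-gap sets & Backlog\\
\hline
grid & $[0.39,0.45]$ & $(0,\,1.962)$ & $\{1\},\{0,1\}$ at age 1 & $\Theta(\eps^{-1/2})$\\
grid & $[0.46,0.59]$ & $(0,\,2.247)$ & $\{0\},\{0,1\}$ at age 2 & $\Theta(\log(1/\eps))$\\
EH, $\delta=0.6$ & $0.42$ & $(0.161,\,0.883)$ & $\{0\},\{1\},\{0,1\}$ at age 1 & $O(\log(1/\eps))$\\
\hline
\end{tabular}
\end{center}
In the first row the free choice belongs to the sensor, which cannot see the queue. In the other rows the data node has a free choice. More traffic or less energy raises $\Delta^*$ here, but it makes the new minimum far cheaper to approach in terms of delay.

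\section{Conclusions}
We studied the age--delay tradeoff of a MAC in which one sensor and any number of data nodes coordinate only through ACKs. Under (A1) and (A2), at regular rates and with dummy packets allowed, one computable price per node separates two behaviors. A node with a positive signaling price needs delay of order $\eps^{-1/2}$, while the other nodes need at most logarithmic delay. Distributed access can therefore approach the same minimum AoI as centralized scheduling, but it can require exponentially more delay. The exact leading constant, irregular rates, finite batteries and networks with several sensors remain open.

\end{document}
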